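\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}

\title{Conformal Prediction under an Unknown Noise Matrix\\ with Fewer Gold Labels than Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conformal Prediction (CP) can be calibrated on noisy labels when the noise matrix is known. Estimating this matrix from gold examples takes at least one example for each of the $k$ classes. We show that calibration needs far fewer, and we determine how many. Assume only that the noise is class-conditional and that every class is mislabeled with probability at most $\epsilon<1/2$. Suppose that $m$ examples of chosen classes, which need not be representative of the data, can be sent to the annotators in $r$ rounds. If $k^{1-1/d}\ll m\ll k^{1-1/(d+1)}$ for an integer $d\ge1$, then the smallest over-coverage that can be guaranteed at level $1-\alpha$ converges to exactly $\min\{\alpha,(\epsilon/(1-\epsilon))^{rd+1}\}$. We also find the limiting minimax excess in set size over all set predictors, and we obtain the same staircase for balanced classes and a gold set collected in advance. Finally, with $n$ noisy labels, $O(n)$ gold labels and $O(\log n)$ rounds, an explicit correction term of order $n^{-1/2}$ is valid for all such noise matrices and any number of classes.
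\end{abstract}

\section{Introduction}

A classifier that supports a human decision, such as a diagnosis, is most useful when it returns a short list that is known to contain the correct class with high probability. Conformal Prediction (CP) produces such a list from any classifier by setting a threshold on a calibration set \citep{vovk2005}. The benefit is greatest when there are many classes to rule out. These are also the tasks in which annotators make many mistakes, so the calibration labels are often noisy.

If the noise matrix is known, its effect on the coverage can be inverted \citep{sesia2023,clarkson2024,penso2025}. \citet{penso2025} asked whether the resulting guarantees remain useful when the number of classes $k$ is large. For uniform noise of a known level they obtained a correction term that does not depend on $k$, and they observed that none of the available terms is effective for a general matrix. Annotation errors, however, are not uniform, and their matrix is not known. It can be measured by giving the annotators \emph{gold} examples, whose class is known in advance \citep{oleson2011}. Gold examples, such as textbook images or reference specimens, are not a random sample of the data, so CP cannot be calibrated on them directly. Each of them gives one observation from one row of the matrix. This suggests that the cost of calibration must grow at least linearly in $k$.

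In this study we show that it does not, and we determine the true cost. Let every class be mislabeled with probability at most $\epsilon<1/2$, and let $\rho=\epsilon/(1-\epsilon)$. Suppose that $m$ gold labels are collected in $r$ rounds. Let $\Delta^*$ be the smallest slack for which some procedure guarantees, with high probability, a coverage between $1-\alpha$ and $1-\alpha+\Delta^*$. Our main result (Theorem~\ref{thm:main}) is that for every integer $d\ge1$,
\[
\Delta^*\longrightarrow\min\{\alpha,\rho^{\,rd+1}\}
\qquad\text{when}\qquad k^{1-1/d}\ll m\ll k^{1-1/(d+1)} .
\]
The optimal slack is therefore a staircase. It drops at $m\approx k^{1/2},k^{2/3},k^{3/4},\dots$ and is flat in between, and the number of rounds multiplies the index of the step. In all of these regimes, almost every row of the matrix is never observed. The upper bound needs no structure in the matrix, no balance between the classes and no accuracy of the classifier. The lower bound holds for any number of noisy labels.

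We then find the corresponding price in prediction size (Theorem~\ref{thm:size}), treat gold sets that were collected in advance (Theorem~\ref{thm:passive}), and show that with logarithmically many rounds an explicit correction term of order $n^{-1/2}$, free of $k$, is valid for an unknown general matrix (Theorem~\ref{thm:tree}). Earlier work, and the ideas that we borrow from it, are discussed in Section~\ref{sec:related}.

\section{Background}

\subsection{Conformal Prediction}

A classifier assigns to an input $x$ and a class $i\in[k]=\{1,\dots,k\}$ a real conformity score $S(x,i)$, which is small when the class is plausible. A threshold $q\in[-\infty,\infty]$ defines a prediction set and its coverage,
\[
C_q(x)=\{i: S(x,i)\le q\},\qquad F^c(q)=p(y\in C_q(x)),
\]
where $y$ is the true class of $x$. We assume throughout that $S(x,i)$ has no atoms for each $i$. This can be arranged by including a random tie-breaker in $x$. Then $F^c$ is continuous. For a level $\alpha\in(0,1)$, the \emph{oracle threshold} $q^*$ is the smallest solution of $F^c(q)=1-\alpha$.

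\subsection{Noisy Labels and Gold Labels}

We observe an i.i.d.\ calibration set $(x_1,\tilde y_1),\dots,(x_n,\tilde y_n)$. As in the general noise model of \citet{penso2025}, the noisy label $\tilde y$ is independent of $x$ given $y$, and $P(i,j)=p(\tilde y=j\mid y=i)$. Here the matrix $P$ is unknown. We only know a number $\epsilon\in(0,1/2)$ such that $P(i,i)\ge1-\epsilon$ for all $i$. Equivalently,
\[
P=(1-\epsilon)I+\epsilon R
\]
for an arbitrary stochastic matrix $R$. Uniform noise is the case $R(i,j)=1/k$. Denote
\[
\rho=\frac{\epsilon}{1-\epsilon},\qquad \beta=1-2\epsilon=(1-\epsilon)(1-\rho),
\]
and let $\pi$ and $\nu$ be the unknown distributions of $y$ and $\tilde y$. An \emph{instance} consists of a distribution of $(x,y)$, a score $S$ and a matrix $P$ as above.

To obtain a \emph{gold label} we query a class $i$ and receive an independent draw from $P(i,\cdot)$. A \emph{procedure} knows $k$, $\epsilon$ and $S$, observes the calibration set, may randomize, and makes at most $m$ queries in $r$ rounds. The queries of a round may depend on the calibration set and on the answers from earlier rounds. The procedure then returns a threshold $\hat q$.

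As in \citet{penso2025}, the guarantee should hold with probability $1-\delta$ over the calibration process, where $\delta\in(0,1/2)$ is fixed. The \emph{optimal slack} $\Delta^*=\Delta^*(k,n,m,r)$ is the infimum of all $\Delta$ for which some procedure satisfies, on every instance,
\begin{equation}\label{eq:slack}
\Pr\big(1-\alpha\le F^c(\hat q)\le1-\alpha+\Delta\big)\ge1-\delta .
\end{equation}
Returning all the classes gives $\Delta^*\le\alpha$. We say that a sequence of problems is in \emph{regime $d$} if $\alpha,\delta,\epsilon,r$ are fixed and
\[
k\to\infty,\qquad m/k^{1-1/d}\to\infty,\qquad m/k^{1-1/(d+1)}\to0 .
\]
In regime $1$, $m$ may tend to infinity arbitrarily slowly.

For a $k\times k$ matrix $A$ define
\[
\Phi_q(A)=\E\sum_{i}A(y,i)\ind{S(x,i)\le q}.
\]
This is linear in $A$. If $A$ is stochastic, it is the continuous CDF of $S(x,z)$, where $z$ is drawn from $A(y,\cdot)$. In particular, $\Phi_q(I)=F^c(q)$, and $\Phi_q(P)$ is the coverage of the noisy label.

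The proofs use only textbook tools: Hoeffding's lemma, the Chernoff bounds, symmetrization \citep{blm2013} and Doob's inequality.

\section{CP Calibration based on Few Gold Labels}

\subsection{Setting the Threshold Without the Noise Matrix}

A gold label cannot remove the noise from a calibration label, but it can add more. Put $z_0=\tilde y$ and let $z_{l+1}$ be the answer to a query of the class $z_l$. This is a random walk with transition matrix $P$, and $S(x,z_l)$ has the CDF $\Phi_q(P^{l+1})$. From these CDFs we extrapolate back to $\Phi_q(I)$. Fix positive integers $r$ and $d$, and set
\[
J=rd,\qquad \gamma=\rho^{J+1},\qquad c=\gamma\,\ind{J\text{ is even}},\qquad
w_l=\frac{(-1)^l}{(1-\epsilon)^{l+1}}\binom{J+1}{l+1}\quad(0\le l\le J).
\]
We will need to stop the walks on a set $H\subseteq[k]$ of \emph{frozen} classes. Let $P_H$ be the matrix obtained from $P$ by making the classes in $H$ absorbing, and define
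\[
L_H(q)=\sum_{l=0}^J w_l\,\Phi_q(PP_H^{\,l})-c .
\]
The next lemma shows that the cost of freezing is controlled by the probability of $H$ under the true labels, no matter how often the walks visit $H$.

\begin{lemma}\label{lem:extra}
For every $H$ and $q$,
\[
-\frac{\epsilon}{\beta}\pi(H)\le F^c(q)-L_H(q)\le\gamma+\frac{\epsilon}{\beta}\pi(H).
\]
\end{lemma}

\begin{proof}
Let $W(u)=\sum_l w_lu^l$. The binomial theorem gives
\[
uW(u)=1-\Big(1-\frac{u}{1-\epsilon}\Big)^{J+1},\qquad\text{and hence}\qquad
W(u)=\frac1{1-\epsilon}\sum_{j=0}^J\Big(1-\frac u{1-\epsilon}\Big)^j .
\]
Write $P_H=(1-\epsilon)I+\epsilon R_H$, where $R_H$ is stochastic. Then $I-P_H/(1-\epsilon)=-\rho R_H$, so
\[
I=PW(P_H)+(-\rho R_H)^{J+1}+\frac1{1-\epsilon}\sum_{j=0}^J(-\rho)^j(P_H-P)R_H^{\,j}.
\]
Apply $\Phi_q$ to both sides. The first term on the right gives $L_H(q)+c$. The second gives a number in $[-c,\gamma-c]$, because $R_H^{J+1}$ is stochastic. The rows of $P_H$ and $P$ agree outside $H$, and in $H$ they differ by at most $\epsilon$ in total variation. Hence $|\Phi_q((P_H-P)R_H^j)|\le\epsilon\pi(H)$, and the last term contributes at most $\epsilon\pi(H)/((1-\epsilon)(1-\rho))$ in absolute value.
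\end{proof}

Each step of a walk takes one round, so $r$ rounds seem to allow only $r$ steps. Longer walks can, however, be stitched together from pieces that are prepared in parallel. A \emph{segment from $i$} is an $r$-step walk that starts at $i$. It costs $r$ gold labels, one in each round. We prepare segments from randomly chosen classes and keep the few walks that happen to find a continuation $d-1$ times in a row.

Two difficulties arise. First, the chance of finding a continuation must not depend on the path, since otherwise the surviving walks are biased. We therefore give each class a stack of cells, each of which holds a segment with the same probability $\lambda$, and we never use a cell twice. Second, an unknown $P$ may send most of the walks through a few classes and exhaust their stacks. We freeze such classes. The stack heights are chosen from a pilot sample, in such a way that the frozen classes have a small total probability.

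The procedure is summarized in Algorithm~\ref{alg:main}. Its parameters are a pilot size $n_0$ and a number of walks $N\ge1$ that satisfy
\begin{equation}\label{eq:constraints}
dN\le n_0\le n-N,\qquad 2rN\le m .
\end{equation}
They determine
\[
T=dN,\qquad \lambda=\min\Big\{1,\frac{m}{4rd(k+n_0)}\Big\},\qquad K=\lceil N\lambda^{d-1}/2\rceil,
\]
and the correction term $\eta=(\rho/\beta)\,\eta_1+3^{J+1}\eta_2$, where
\[
\eta_1=\frac{T\big(5+2\log(n_0/T)\big)+2\log(2/\delta)}{n_0},\qquad
\eta_2=\sqrt{\frac{\log(4(J+1)^2K/\delta)}{2K}}+\frac1K .
\]

\begin{algorithm}[t]
\caption{Conformal prediction with stitched walks}\label{alg:main}
\begin{algorithmic}[1]
\State Use the last $n_0$ calibration points as a pilot sample. Let $V_i$ be one plus the number of pilot labels equal to $i$.
\State For each stage $s=2,\dots,d$ and each class $i$, create a stack of $V_i$ cells. Activate each cell independently with probability $\lambda$.
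\State Budget check: if more than $m/(2r)$ cells are active, return $\hat q=\infty$.
\State In $r$ rounds, obtain a segment from $i$ for each active cell of class $i$, and a segment from $\tilde y_t$ for each $t=1,\dots,N$.
\State For $t=1,\dots,N$ in turn, let $H_t$ be the set of classes that have an empty stack before walk $t$ begins. Build the walk $z_{t,0}=\tilde y_t,z_{t,1},\dots,z_{t,J}$ in $d$ stages of $r$ steps:
\Statex (a) At stage 1, follow the segment obtained for $\tilde y_t$.
\Statex (b) At stage $s\ge2$, remove the top cell from the stage-$s$ stack of the current class. If the cell is active, follow its segment. Otherwise discard the walk.
\Statex (c) Exception: once the walk is in $H_t$, even at its start or inside a segment, it stays in place until time $J$. Instead of removing any further cell, it tosses an independent coin and is discarded with probability $1-\lambda$.
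\State If fewer than $K$ walks survive, return $\hat q=\infty$. Otherwise let $\mathcal T$ be the first $K$ survivors and set
\[
\hat L(q)=\frac1K\sum_{t\in\mathcal T}\sum_{l=0}^Jw_l\ind{S(x_t,z_{t,l})\le q}-c .
\]
\State Return $\hat q=\inf\{q\in\mathbb R:\hat L(q)\ge1-\alpha+\eta\}$, where $\inf\emptyset=\infty$.
\end{algorithmic}
\end{algorithm}

\subsection{Coverage Guarantees}

Algorithm~\ref{alg:main} uses at most $rN+m/2\le m$ gold labels. We first bound the probability of the frozen classes.

\begin{lemma}\label{lem:frozen}
With probability at least $1-\delta/2$ over the pilot sample, every set $H$ with $\sum_{i\in H}V_i\le T$ satisfies $\pi(H)\le\eta_1/(1-\epsilon)$.
\end{lemma}

\begin{proof}
Since $\nu_i\ge(1-\epsilon)\pi_i$, it is enough to show that $\nu(H)\le\eta_1$. Such a set $H$ has at most $T$ classes and contains at most $T$ pilot labels. Call a class heavy if $\nu_i>1/n_0$. The classes of $H$ that are not heavy contribute at most $T/n_0$ to $\nu(H)$.

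There are at most $n_0$ heavy classes, and hence at most $(en_0/T)^T$ sets of at most $T$ heavy classes. If one of these sets has probability larger than $u$, the number $Y$ of pilot labels in it satisfies
\[
\Pr(Y\le T)\le e^T\,\E e^{-Y}\le e^{T-n_0u/2}.
\]
Choose $u$ by $n_0u=2T(2+\log(n_0/T))+2\log(2/\delta)$. By the union bound, with probability at least $1-\delta/2$ the heavy classes of every admissible $H$ have total probability at most $u$. Finally, $u+T/n_0=\eta_1$.
\end{proof}

\begin{lemma}\label{lem:band}
Run Algorithm~\ref{alg:main} without the budget check. The number of survivors has the distribution $\mathrm{Bin}(N,\lambda^{d-1})$. With probability at least $1-\delta$, either fewer than $K$ walks survive, or
\begin{equation}\label{eq:band}
\hat L(q)-\eta\le F^c(q)\le\hat L(q)+\gamma+\eta\qquad\text{for all }q .
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal F_t$ be generated by the pilot sample and by everything that walks $1,\dots,t$ have seen: their calibration points, first segments, removed cells and coins. The set $H_t$ is $\mathcal F_{t-1}$-measurable. The cells are independent, and each is chosen for removal before its content is seen. Hence, given $\mathcal F_{t-1}$, the remaining cells have their original distribution and are independent of $(x_t,\tilde y_t)$ and its segment.

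At each stage $s\ge2$, walk $t$ therefore continues with probability $\lambda$, whatever $x_t$ and its path have been. A segment that is stopped in $H_t$ is a walk with transition matrix $P_{H_t}$. So, if $I_t$ indicates the survival of walk $t$,
\begin{equation}\label{eq:law}
\Pr(I_t=1\mid\mathcal F_{t-1})=\lambda^{d-1},\qquad
\Pr\big(S(x_t,z_{t,l})\le q\mid\mathcal F_{t-1},I_t=1\big)=\Phi_q(PP_{H_t}^{\,l}).
\end{equation}
The first identity gives the binomial distribution.

Fix $l$ and $q$. Let $I'_t=I_t\ind{I_1+\dots+I_{t-1}<K}$ and
\[
D_t=I'_t\big(\ind{S(x_t,z_{t,l})\le q}-\Phi_q(PP_{H_t}^{\,l})\big).
\]
By (\ref{eq:law}) and Hoeffding's lemma, $\E[\exp(\xi D_t-\xi^2I'_t/8)\mid\mathcal F_{t-1}]\le1$ for every real $\xi$. Multiplying over $t$ and applying Markov's inequality with $\xi=\pm4u$ gives
\begin{equation}\label{eq:azuma}
\Pr\Big(\sum_tI'_t=K,\ \Big|\sum_tD_t\Big|>Ku\Big)\le2e^{-2Ku^2}.
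\end{equation}

To make this uniform in $q$, let $\Lambda(q)=\sum_{j=0}^J\Phi_q(P^{j+1})$, a continuous function that increases from $0$ to $J+1$. The position of a stopped walk at time $l\le J$ is one of the first $J+1$ positions of the unstopped walk. Hence, for every $H$, the increment of $\Phi_q(PP_H^l)$ over an interval is at most the increment of $\Lambda$. Choose a deterministic grid $-\infty=q_0<q_1<\dots<q_{(J+1)K}=\infty$ with $\Lambda(q_a)=a/K$. Apply (\ref{eq:azuma}) with $u=\eta_2-1/K$ to every $l$ and every finite grid point. The total failure probability is at most $2(J+1)^2Ke^{-2Ku^2}=\delta/2$. Outside this event, if $K$ walks survive, monotonicity between the grid points gives
\[
\sup_{q,l}\Big|\frac1K\sum_{t\in\mathcal T}\Big(\ind{S(x_t,z_{t,l})\le q}-\Phi_q(PP_{H_t}^{\,l})\Big)\Big|\le\eta_2 .
\]
Since $\sum_l|w_l|\le(1+\frac1{1-\epsilon})^{J+1}\le3^{J+1}$, the function $\hat L$ is uniformly within $3^{J+1}\eta_2$ of $\frac1K\sum_{t\in\mathcal T}L_{H_t}$.

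At most $T$ cells are ever removed, and a class $i\in H_t$ has lost at least $V_i$ of them. Thus $\sum_{i\in H_t}V_i\le T$. By Lemma~\ref{lem:frozen}, with probability at least $1-\delta/2$ we have $\frac\epsilon\beta\pi(H_t)\le\frac\rho\beta\eta_1$ for all $t$. Averaging Lemma~\ref{lem:extra} over $t\in\mathcal T$ gives (\ref{eq:band}).
\end{proof}

\begin{theorem}\label{thm:upper}
Assume (\ref{eq:constraints}) and let $\delta'=e^{-m/(12r)}+e^{-N\lambda^{d-1}/8}$. On every instance, Algorithm~\ref{alg:main} satisfies $F^c(\hat q)\ge1-\alpha$ with probability at least $1-\delta$. With probability at least $1-\delta-\delta'$,
\[
1-\alpha\le F^c(\hat q)\le1-\alpha+\rho^{\,rd+1}+2\eta .
\]
\end{theorem}

\begin{proof}
If the algorithm stops in step 3 or step 6, the coverage is $1$. The number of active cells is binomial with mean at most $m/(4r)$, and the number of survivors is binomial with mean $N\lambda^{d-1}$. By the Chernoff bounds, the probability of stopping is at most $\delta'$.

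Suppose that the algorithm does not stop and that (\ref{eq:band}) holds. Every $q$ with $\hat L(q)\ge1-\alpha+\eta$ has $F^c(q)\ge1-\alpha$, and every $q<\hat q$ has $F^c(q)\le1-\alpha+\gamma+2\eta$. Both bounds pass to $\hat q$, since $F^c$ is continuous and $F^c(\infty)=1$.
\end{proof}

\subsection{The Optimal Slack}

We next show that no procedure can improve on the constant $\gamma=\rho^{J+1}$. We construct two families of instances in which a true-label mass of exactly $\gamma$ lies in different places. The location is the parity of $J+1$ signs that are spread along a hidden chain of classes.

Let $B\ge1$ and $k\ge2(J+1)B+2$. Name $2(J+1)B$ of the classes $(j,b,s)$, where $j\in\{0,\dots,J\}$ is a \emph{layer}, $b\in[B]$ and $s\in\{+,-\}$. The two classes $(j,b,\pm)$ form the \emph{pair} $(j,b)$. Split the remaining classes into two nonempty sets $G_+$ and $G_-$. Given permutations $\tau_0,\dots,\tau_{J-1}$ of $[B]$ and signs $\sigma_{j,b}$, the matrix $R$ makes the following moves:
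\begin{align*}
(j,b,s)&\ \to\ (j+1,\tau_j(b),\sigma_{j,b}\,s)\qquad(j<J),\\
(J,b,s)&\ \to\ \text{a uniform class in }G_{\sigma_{J,b}s},\\
\text{a class in }G_s&\ \to\ \text{a uniform class in }G_{-s}.
\end{align*}
For $j<J$, call $(j+1,\tau_j(b))$ the \emph{pointer} of the pair $(j,b)$. The pointers divide the pairs into $B$ \emph{chains} $(0,b_0),\dots,(J,b_J)$. Along a chain define
\[
s_0=+,\qquad s_{j+1}=-\sigma_{j,b_j}s_j\qquad(0\le j\le J).
\]
To draw $y$, choose a chain uniformly. Take $y=(j,b_j,s_j)$ with probability $(1-\rho)\rho^j$ for $j=0,\dots,J$. With the remaining probability $\gamma$, take $y$ uniform in $G_{s_{J+1}}$. The input $x$ is uniform on $[0,1]$ and independent of $y$. The score will be chosen later, and it will not depend on $\tau$ or $\sigma$.

\begin{lemma}\label{lem:same}
The distribution of $(x,\tilde y)$ does not depend on the permutations or on the signs.
\end{lemma}

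\begin{proof}
Condition on the chain of $y$. In layer $0$, the class $(0,b_0,+)$ has noisy probability $(1-\epsilon)(1-\rho)$, and the other class has probability $0$.

In layer $j\ge1$, the class $(j,b_j,s_j)$ retains $(1-\epsilon)(1-\rho)\rho^j$. The other class of the pair receives $\epsilon(1-\rho)\rho^{j-1}$ from the previous layer, because $\sigma_{j-1,b_{j-1}}s_{j-1}=-s_j$. These two numbers are equal.

The set $G_{s_{J+1}}$ retains $(1-\epsilon)\gamma=\epsilon\rho^J$. The set $G_{-s_{J+1}}$ receives $\epsilon(1-\rho)\rho^J$ from layer $J$ and $\epsilon\gamma$ from $G_{s_{J+1}}$, which again totals $\epsilon\rho^J$. Within each set the mass is uniform.

Thus the signs have no effect. Every pair lies on exactly one chain, so after averaging over the chains the permutations have no effect either. Finally, $x$ is independent of $\tilde y$.
\end{proof}

Let $\PP_0$ be the law of a run of the procedure when the permutations and signs are independent and uniform. For $\theta\in\{+,-\}$, let $\PP_\theta$ be this law conditioned on $s_{J+1}=\theta$ on every chain.

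\begin{lemma}\label{lem:tv}
For every $n$ and every procedure with $m<B$ queries in $r$ rounds, the total variation distance between the laws of its output under $\PP_+$ and $\PP_-$ is at most
\[
\zeta=\frac{r^d\,m^{d+1}}{(B-m)^d}.
\]
\end{lemma}

\begin{proof}
We strengthen the queries so that a query names a pair and reveals its sign and its pointer. The original answers can be simulated from this information, since the rows of $G_\pm$ are known. We may thus assume that in each round the procedure submits a list of pairs that it has not submitted before. Number the queries in order of submission, and reveal the answers one at a time. Let $E$ be the event that all $J+1$ pairs of some chain are queried.

Condition on the permutations, the calibration set and the internal randomness. By Lemma~\ref{lem:same}, these have the same joint law under $\PP_0$, $\PP_+$ and $\PP_-$, and the last two carry no information about the signs. The procedure is now a decision tree that reads signs. Under each of the three laws the chains are independent, and any $J$ signs of a chain are independent and uniform. Hence every leaf outside $E$ has the same probability under all three laws. The total variation distance is therefore at most $\PP_0(E)$.

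Suppose that a chain is fully queried. List the rounds in which its pairs were submitted, in order of layer, and cut the list into maximal strictly increasing runs, numbered from $0$. Each run has length at most $r$ and the list has length $rd+1$, so there are at least $d+1$ runs. Let $a_i$ be the number of the query that begins run $i$, and let $\ell_i$ be the length of that run. Call
\[
(a_0,\dots,a_d;\ \ell_0,\dots,\ell_{d-1})\in[m]^{d+1}\times[r]^d
\]
a \emph{witness}.

Fix any such tuple. For $0\le i<d$, say that query $a$ is the \emph{$i$-th trial} if the following hold just before it is answered:
\begin{itemize}
\item queries $a_i$ and $a_{i+1}$ have been submitted;
\item query $a_i$ lies in layer $\ell_0+\dots+\ell_{i-1}$;
\item a path of $\ell_i-1$ revealed pointers leads from query $a_i$ to query $a$.
\end{itemize}
The trial \emph{succeeds} if the pointer of query $a$ is the pair named by query $a_{i+1}$. There is at most one $i$-th trial, and trials with different $i$ lie in different layers. Whether a query is a trial, and what its target is, are known before it is answered. At that moment its pointer is uniform over at least $B-m$ pairs under $\PP_0$. Conditioning on the trials in the order in which they occur shows that all $d$ trials occur and succeed with probability at most $(B-m)^{-d}$.

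If the tuple is the witness of a fully queried chain, then the last query of run $i$ is a successful $i$-th trial. Indeed, the earlier pointers of this run were revealed in earlier rounds, and by the maximality of the run, query $a_{i+1}$ was submitted in the same round or before. A union bound over the tuples gives $\PP_0(E)\le\zeta$.
\end{proof}

\begin{lemma}\label{lem:lower}
Let $B=\lfloor(k-2)/(2J+2)\rfloor$. If $m<B$ and $\zeta<1-2\delta$, then $\Delta^*\ge\min\{\alpha,\gamma\}$ for every $n$.
\end{lemma}

\begin{proof}
Let $S(x,i)$ be $x-1$ on $G_+$, $x$ on the layers and $x+1$ on $G_-$. All the instances in the support of $\PP_\theta$ have the same coverage function $F_\theta$. For $q\in[0,1]$ we have $F_-(q)=(1-\gamma)q$ and $F_+(q)=\gamma+(1-\gamma)q$. Also $F_-=0$ below this interval and $F_+=1$ above it. Hence
\[
F_-(q)\ge1-\alpha\quad\Longrightarrow\quad F_+(q)\ge1-\alpha+\min\{\alpha,\gamma\}.
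\]
Suppose that (\ref{eq:slack}) holds on every instance with some $\Delta<\min\{\alpha,\gamma\}$. Then the event $\{F_-(\hat q)\ge1-\alpha\}$ has probability at least $1-\delta$ under $\PP_-$ and at most $\delta$ under $\PP_+$. This contradicts Lemma~\ref{lem:tv}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $r,d\ge1$ and $n\ge m$. In regime $d$,
\[
\Delta^*(k,n,m,r)\longrightarrow\min\Big\{\alpha,\Big(\frac{\epsilon}{1-\epsilon}\Big)^{rd+1}\Big\}.
\]
\end{theorem}

\begin{proof}
Since $m^{d+1}=o(k^d)$, we have $\zeta\to0$, and Lemma~\ref{lem:lower} gives the lower bound.

For the upper bound let $\omega=m^d/k^{d-1}$, which tends to infinity. Run Algorithm~\ref{alg:main} with $\delta/2$ in place of $\delta$, $n_0=\lfloor m/2\rfloor$ and $N=\lceil m/\sqrt\omega\,\rceil$. Then $m\to\infty$ and $N/m\to0$, so (\ref{eq:constraints}) eventually holds and $\eta_1\to0$. Eventually $m\le k$, so $\lambda\ge m/(8rdk)$ and
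\[
N\lambda^{d-1}\ge(8rd)^{1-d}\sqrt\omega\to\infty .
\]
Hence $\eta_2\to0$ and $\delta'\to0$. Theorem~\ref{thm:upper} gives $\limsup\Delta^*\le\gamma$, and $\Delta^*\le\alpha$ always holds.
\end{proof}

Both bounds are non-asymptotic, so they also locate the steps up to constant factors.

\begin{corollary}\label{cor:cost}
Fix $r$ and a slack $\Delta\in(0,\alpha)$ that is not an integer power of $\rho$. Let $d\ge1$ be the smallest integer with $\rho^{rd+1}<\Delta$. With enough noisy labels, the number of gold labels needed to achieve (\ref{eq:slack}) in $r$ rounds is bounded in $k$ if $d=1$, and is $\Theta(k^{1-1/d})$ if $d\ge2$.
\end{corollary}

\begin{proof}
Take $n=m=\lceil Ck^{1-1/d}\rceil$ in the preceding proof. Then $\omega\ge C^d$, so a large constant $C$ makes $\eta$ and $\delta'$ as small as we wish for all large $k$. Conversely, if $d\ge2$ then $\Delta<\min\{\alpha,\rho^{r(d-1)+1}\}$. Apply Lemma~\ref{lem:lower} with $d-1$ in place of $d$. Its conditions hold when $m\le C'k^{1-1/d}$ for a small constant $C'>0$.
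\end{proof}

\subsection{Prediction Size}

One may ask whether the staircase is a consequence of using thresholds, or of measuring the coverage rather than the size. We now allow the procedure to return any randomized set predictor, given by its inclusion probabilities $f(x,i)\in[0,1]$. Its coverage is $\E f(x,y)$ and its size is $\E\sum_if(x,i)$, where both expectations are over a test point. Let $\Sigma^*$ be the infimum of all $v$ for which some procedure guarantees, on every instance and with probability at least $1-\delta$, a coverage of at least $1-\alpha$ and a size of at most $\E|C_{q^*}(x)|+vk$.

\begin{theorem}\label{thm:size}
Let $n\ge m$ and $\alpha\le1-\rho$. In regime $d$,
\[
\Sigma^*\longrightarrow\frac{\rho^{\,rd+1}}{\alpha+\rho^{\,rd+1}} .
\]
\end{theorem}

\begin{proof}
For the upper bound, compute $\hat L$ with the parameters used in the proof of Theorem~\ref{thm:main}. Let $\gamma'=\gamma+2\eta$ and
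\[
\check q=\inf\{q\in\mathbb R:\hat L(q)-\eta\ge1-\alpha-\gamma'\}.
\]
Return $C_{\check q}(x)$, and add each other class with probability $\gamma'/(\alpha+\gamma')$. Under (\ref{eq:band}) we have $\check q\le q^*$ and $F^c(\check q)\ge1-\alpha-\gamma'$. The probability of missing the true class is then at most $(\alpha+\gamma')\cdot\alpha/(\alpha+\gamma')=\alpha$, and the excess size is at most $k\gamma'/(\alpha+\gamma')$. Finally, $\gamma'\to\gamma$.

For the lower bound, take $B=\lceil(k\,m^{1+1/d})^{1/2}\rceil$. Since $m^{1+1/d}=o(k)$, we have $B=o(k)$ and $\zeta\to0$. We modify the construction as follows. Give each class $(0,b,+)$ a set of $a=\lfloor\alpha k/((\alpha+\gamma)B)\rfloor$ \emph{copies}, which are further classes with the same row of $R$. From its true-label mass $(1-\rho)/B$, move $\alpha/B$ to its copies in equal parts. Let $G_+$ be a single class, and let $G_-$ consist of all the classes that remain.

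No noise enters layer $0$ or the copies, and the noise that leaves them is unchanged, so Lemma~\ref{lem:same} still holds. A query of a copy can be simulated by a query of its pair, so Lemma~\ref{lem:tv} still holds. Let $D$ be the union of $G_-$ and the copies, so that $|D|=k-o(k)$, and let $S(x,i)=x+\ind{i\in D}$.

Under $\PP_+$ we have $\pi(D)=\alpha$. The oracle set is then $[k]\setminus D$, of size $o(k)$. Under $\PP_-$, every class in $D$ has probability $(1+o(1))(\alpha+\gamma)/k$, independently of $x$. A coverage of $1-\alpha$ then forces
\[
\sum_{i\in D}\big(1-\E f(x,i)\big)\le(1+o(1))\frac{\alpha k}{\alpha+\gamma},
\]
and hence a size of at least $(\gamma/(\alpha+\gamma)-o(1))k$. The size depends only on the output $f$, because $x$ has the same distribution in all the instances. So this size is reached with probability at least $1-\delta-\zeta>\delta$ under $\PP_+$ as well.
\end{proof}

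\subsection{A Gold Set Collected in Advance}

So far the procedure has chosen its queries, and the lower bounds have used uninformative inputs. Suppose instead that we are given $m$ gold labels whose classes were drawn independently and uniformly from $[k]$. Such a set may miss a dominant class altogether, so we restrict attention to instances with $\max_i\pi_i\le\kappa/k$ for a known constant $\kappa$. Let $\Delta^*_{\rm fixed}$ be the optimal slack in this setting.

\begin{theorem}\label{thm:passive}
Let $\kappa>2d+4$ and $n\ge k$. In regime $d$, $\Delta^*_{\rm fixed}\to\min\{\alpha,\rho^{d+1}\}$. The limit is unchanged if we also assume that the true class is always among the $2d+4$ classes with the lowest scores.
\end{theorem}

\begin{proof}
Take $r=1$, so that $J=d$. For the upper bound, draw $m'\sim\mathrm{Poisson}(m/2)$ and return $\hat q=\infty$ if $m'>m$. This replaces the budget check, and its probability tends to $0$. As before, we analyze the procedure without the check, by extending the gold set to an infinite sequence.

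Assign each of the first $m'$ gold labels to a uniformly random stage in $[d]$. For each stage and class, create a stack with a single cell. The cell is active if it has received a gold label, and its segment is then the first such label. By Poisson splitting, the cells are independent and each is active with probability $\lambda=1-e^{-m/(2dk)}$.

Run steps 5--7 of Algorithm~\ref{alg:main}, treating stage 1 like the other stages, with
\[
\omega=m^d/k^{d-1},\qquad N=\lceil k/\sqrt\omega\,\rceil,\qquad K=\lceil N\lambda^d/2\rceil .
\]
Equation (\ref{eq:law}) holds with survival probability $\lambda^d$. In place of Lemma~\ref{lem:frozen} we have $|H_t|\le dN$, and so $\pi(H_t)\le\kappa dN/k$. The proof of Lemma~\ref{lem:band}, with $\delta/2$ in place of $\delta$, gives (\ref{eq:band}) with $\eta=\epsilon\kappa dN/(\beta k)+3^{J+1}\eta_2$. Here $N/k\to0$ and $N\lambda^d$ is of order $\sqrt\omega$. Thus $\eta\to0$, at least $K$ walks survive with probability tending to $1$, and we conclude as in Theorem~\ref{thm:upper}.

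For the lower bound, take $B=\lfloor k/(2d+4)\rfloor$ disjoint blocks of classes. Each block is a copy of our construction with a single chain and $|G_+|=|G_-|=1$. It has its own signs and has total probability $1/B$. Any leftover classes have probability $0$ and no noise. For large $k$ we have $\pi_i\le1/B\le\kappa/k$. Let $x=(b,u)$, where $b$ is the block of $y$ and $u$ is an independent uniform variable on $[0,1]$. Inside block $b$ use the score of Lemma~\ref{lem:lower} with $u$ in place of $x$, and outside it use $u+2$. The true class is then among the $2d+4$ lowest-scoring classes, and the functions $F_\pm$ are unchanged.

By Lemma~\ref{lem:same}, applied to each block, the law of the calibration set does not depend on the signs. The gold labels have the same law under $\PP_+$ and $\PP_-$ unless their classes meet all $d+1$ pairs of some block. This has probability at most $B(2m/k)^{d+1}\to0$. We conclude as in Lemma~\ref{lem:lower}.
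\end{proof}

\subsection{Many Rounds}

We return to chosen queries. Lemma~\ref{lem:lower} with $d=1$ shows that a slack $\Delta<\alpha$, with a budget that does not depend on $k$, requires $\rho^{r+1}\le\Delta$. A slack of order $n^{-1/2}$ therefore requires $\Omega(\log n)$ rounds. We now show that this many rounds are enough. The weights $w_l$ grow exponentially with $J$, so we replace the walks by trees.

For each calibration point $t$, grow a tree whose nodes carry a class and a sign. The root is $(\tilde y_t,+)$. At a node $(i,s)$, query the class $i$. If the answer is $i$, the node is a leaf. If the answer is $j\ne i$, the node has two children, $(i,s)$ and $(j,-s)$. Each generation takes one round. Define
\[
g_t(q)=\sum_{\text{nodes }(i,s)\text{ of tree }t}s\,\ind{S(x_t,i)\le q},\qquad
\hat F^c(q)=\frac1n\sum_{t=1}^ng_t(q),
\]
and
\[
\hat q=\sup\{q\in\mathbb R:\hat F^c(q)<1-\alpha+\Delta_n\},\qquad
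\Delta_n=\sqrt{\frac{2\log(1/\delta)}{n(1-2\epsilon)^3}} .
\]

\begin{theorem}\label{thm:tree}
On every instance, with any number of classes,
\[
\Pr\big(F^c(\hat q)\ge1-\alpha\big)\ge1-\delta,\qquad
\E\big(F^c(\hat q)-(1-\alpha+\Delta_n)\big)_+\le\frac{16}{\beta^2\sqrt n}.
\]
The expected number of gold labels is at most $n/\beta$. More than $r$ rounds are needed with probability at most $n(2\epsilon)^r$.
\end{theorem}

\begin{proof}
Each node has children with probability at most $\epsilon$, so generation $j$ of a tree has expected size at most $(2\epsilon)^j$. This proves the last two claims. It also shows that the size $Z_t$ of tree $t$ is stochastically dominated by the size $Z$ of a branching process with two children with probability $\epsilon$ and none otherwise. We have $\E Z=1/\beta$.

Let $e_i$ be the $i$-th unit row vector, and represent the node $(i,s)$ by $se_i$. The expected sum of its children is
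\[
s\sum_{j\ne i}P(i,j)(e_i-e_j)=se_i(I-P).
\]
Given $(x_t,\tilde y_t)$, the expected sum of all the nodes is therefore $e_{\tilde y_t}\sum_{j\ge0}(I-P)^j=e_{\tilde y_t}P^{-1}$, where the series converges absolutely. Hence $\E g_t(q)=\Phi_q(PP^{-1})=F^c(q)$.

Siblings have opposite signs, so a tree has $(Z_t+1)/2$ positive and $(Z_t-1)/2$ negative nodes. Thus $|g_t(q)-\frac12|\le Z_t/2$, and $g_t(q)=1$ for large $q$. If $\Delta_n>\alpha$, then $\hat q=\infty$ and both coverage claims are trivial. Assume from now on that $\Delta_n\le\alpha$.

\emph{Lower bound on the coverage.} Let $0\le v\le\beta^2/2$ and $a=v/\beta+2v^2/\beta^3$, so that $a\le2v/\beta$. Then
\[
\epsilon a^2+va\le(4\epsilon+2\beta)v^2/\beta^2=2v^2/\beta^2=\beta a-v .
\]
This rearranges to $1-\epsilon+\epsilon(1+a)^2\le(1-v)(1+a)$. Hence the increasing map $u\mapsto e^v(1-\epsilon+\epsilon u^2)$ sends $[1,1+a]$ into itself. Its iterates from $u=1$ are the moment generating functions, at $v$, of the total size of the first generations, and they increase to $\E e^{vZ}$. So $\E e^{vZ}\le1+a$. With $\phi(u)=e^u-1-u$, this says that $\E\phi(vZ)\le2v^2/\beta^3$.

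Let $X=g_t(q^*)-\frac12$. Since $\phi(u)\le\phi(|u|)$ and $\phi$ increases on $[0,\infty)$, for $0\le\xi\le\beta^2$ we have
\[
\log\E e^{\xi(X-\E X)}\le\E\phi(\xi X)\le\E\phi(\xi Z/2)\le\frac{\xi^2}{2\beta^3}.
\]
The Chernoff method with $\xi=\beta^3\Delta_n$ gives
\[
\Pr\big(\hat F^c(q^*)\ge1-\alpha+\Delta_n\big)\le e^{-n\beta^3\Delta_n^2/2}=\delta .
\]
Outside this event $\hat q\ge q^*$, which proves the first claim.

\emph{Upper bound on the coverage.} By the definition of $\hat q$ and the continuity of $F^c$,
\[
F^c(\hat q)\le1-\alpha+\Delta_n+\sup_q|\hat F^c(q)-F^c(q)| .
\]
Number the nodes of each tree in breadth-first order. Let $g_{t,j}(q)$ be the contribution of node $j$ to $g_t(q)$, with $g_{t,j}=0$ if $Z_t<j$. Fix $j$ and multiply the functions $g_{t,j}$ by independent random signs. Given the data, their sum takes, as $q$ varies, only values of a simple random walk with $|\{t:Z_t\ge j\}|$ steps. Symmetrization, Doob's $L^2$ inequality and Jensen's inequality give
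\[
\E\sup_q\Big|\frac1n\sum_t\big(g_{t,j}(q)-\E g_{t,j}(q)\big)\Big|\le4\sqrt{\Pr(Z\ge j)/n}.
\]
If $Z\ge j$, then at least half of the first $j-1$ nodes have children. By the Chernoff bound,
\[
\Pr(Z\ge j)\le(4\epsilon(1-\epsilon))^{(j-1)/2}=(1-\beta^2)^{(j-1)/2}.
\]
Summing over $j$ and using $1-(1-\beta^2)^{1/4}\ge\beta^2/4$ gives $\E\sup_q|\hat F^c(q)-F^c(q)|\le16/(\beta^2\sqrt n)$.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of \citet{penso2025}, from which we take the noise model, the form of the coverage guarantee and the question of how calibration depends on $k$. Their correction term is free of $k$ for uniform noise of a known level, and their estimator for a general matrix requires $P^{-1}$. \citet{einbinder2024} give conditions under which ignoring the noise is conservative. \citet{sesia2023}, \citet{clarkson2024} and \citet{bortolotti2025} correct the threshold by inverting a noise model. \citet{sesia2023} also treat models whose parameters are unknown and are estimated, and their correction terms depend on the size of the smallest class. To our knowledge, no earlier work determines the slack that is attainable for an unstructured unknown matrix with $o(k)$ gold labels.

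Loss correction with the inverse noise matrix is standard in training \citep{natarajan2013,patrini2017}. The matrix is usually estimated class by class, from anchor points \citep{patrini2017} or from trusted examples \citep{hendrycks2018}. \citet{dejuan2026} give finite sample guarantees for its entries, based on a nearly pure subsample of each class. Our procedures do not estimate any entry of the matrix.

Several of our ingredients have precedents in other fields. Adding noise and extrapolating back is the SIMEX method of \citet{cook1994}, which \citet{kuchenhoff2006} applied to misclassification with a given matrix. Inverting a matrix by simulating its Neumann series is due to Ulam and von Neumann \citep{forsythe1950}. Long random walks were stitched from short ones by \citet{dassarma2011} in the streaming model. The device of Theorem~\ref{thm:tree}, in which the last crossing reduces validity to a bound at a single point, is used by \citet{bates2021}.

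Sublinear exponents of a similar form arise in the estimation of spectral moments \citep{kong2017} and in communication lower bounds based on hidden parities \citep{verbin2011}. Pointer chasing is the classical way to separate numbers of rounds \citep{nisan1993}. The new elements here are the freezing argument, which removes all assumptions on $\pi$ and $R$; the construction of Lemma~\ref{lem:same}, which attains the extrapolation error exactly; and the resulting trade-off between gold labels, rounds and coverage.

\section{Numerical Illustration}

In this section we evaluate the formulas above. We do not report experiments on data.

\textbf{The staircase.} Table~\ref{tab:limits} lists the limits of Theorems~\ref{thm:main} and~\ref{thm:size}. A second round has the same effect as raising a one-round budget beyond $k^{1/2}$, and a third round has the same effect as raising it beyond $k^{2/3}$. These are limits as $k\to\infty$. We have not optimized the constants in the correction term $\eta$ of Algorithm~\ref{alg:main}, and they are too large for it to be useful at moderate sample sizes.

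\begin{table}[h]
\centering
\caption{Limits of the optimal slack $\Delta^*$ and, in parentheses, of the optimal excess size $\Sigma^*$, for $\epsilon=0.2$ and $1-\alpha=0.9$.}\label{tab:limits}
\medskip
\begin{tabular}{l|ccc}
Rounds & $1\ll m\ll k^{1/2}$ & $k^{1/2}\ll m\ll k^{2/3}$ & $k^{2/3}\ll m\ll k^{3/4}$\\ \hline
$r=1$ & $4^{-2}$ (0.385) & $4^{-3}$ (0.135) & $4^{-4}$ (0.038)\\
$r=2$ & $4^{-3}$ (0.135) & $4^{-5}$ (0.010) & $4^{-7}$ (0.0006)\\
$r=3$ & $4^{-4}$ (0.038) & $4^{-7}$ (0.0006) & $4^{-10}$ (0.00001)\\ \hline
\end{tabular}
\end{table}

\textbf{Correction terms.} Table~\ref{tab:terms} compares $\Delta_n$ with the terms reported by \citet{penso2025} for their ImageNet setting. At $1-\alpha=0.9$, a term above $0.1$ forces the set to contain all the classes. Our term stays below this level without any knowledge of the matrix beyond $\epsilon$. The price is an expected number of at most $31{,}250$ gold labels for $\epsilon=0.1$ and $41{,}667$ for $\epsilon=0.2$. These figures would be the same with a million classes.

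\begin{table}[h]
\centering
\caption{Correction terms for $n=25000$ and $k=1000$. The first two guarantees hold on average over calibration sets, and the last two hold with probability $0.999$.}\label{tab:terms}
\medskip
\begin{tabular}{ll|cc}
Method & Noise & $\epsilon=0.1$ & $\epsilon=0.2$\\ \hline
\citet{sesia2023} & known, uniform & 0.194 & 0.466\\
\citet{clarkson2024} & known, uniform & 0.079 & 0.177\\
\citet{penso2025} & known, uniform & 0.016 & 0.019\\
Theorem~\ref{thm:tree}, with gold labels & unknown, general & 0.033 & 0.051\\ \hline
\end{tabular}
\end{table}

\section{Conclusions}

We showed that CP can be calibrated under an unknown general noise matrix without learning the matrix. With $r$ rounds and a budget between $k^{1-1/d}$ and $k^{1-1/(d+1)}$ gold labels, the coverage can be determined up to $(\epsilon/(1-\epsilon))^{rd+1}$ and, in the worst case, no better. Any fixed slack is therefore attainable with a sublinear number of gold labels, and with enough rounds the dependence on the number of classes disappears. We did not determine the optimal slack at the steps themselves, where $m$ is a constant multiple of $k^{1-1/d}$. Our results also rely on the noise being independent of the input given the class, which is what allows a gold example to stand in for any other example of its class. Extending them to noise that also depends on the input remains open.

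\end{document}
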